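# JUMP-BASED SIMULATED ANNEALING WITH ANY FIXED COOLING SCHEDULE NEEDS WEAKLY EXPONENTIAL TIME TO BEAT A RANDOM ORDERING ON SOME DAGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linkage learning lets randomised local search (RLS) order every directed acyclic graph (DAG) in expected polynomial time, whereas plain RLS may need weakly exponential time to remove a last back arc. This leaves open whether learning matters when a good ordering suffices. We show that it does. For every ε > 0 we construct DAGs on which simulated annealing with uniform jump mutations, started at random, keeps a 1/2 − ε fraction of all arcs pointing backwards for weakly exponential time, with high probability. A random ordering achieves 1/2. The same graph works for every non-increasing temperature schedule fixed before the run, which includes RLS and the Metropolis algorithm at every temperature. The constant 1/2 is optimal. The graphs are unweighted and padded with isolated vertices, and the exponent in the time bound is small.

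## 1 INTRODUCTION

The FEEDBACK ARC SET problem (FAS) asks for a vertex ordering with few back arcs. Search heuristics for it typically reinsert one vertex at a time and judge the result by its objective value. On a DAG the optimum is zero and can be computed in linear time, so any failure there is due to the search method.

Anonymous (2027) showed that RLS with jump mutations needs expected time $e^{\Omega(n^{1/3})}$ to order a double star, while their linkage learning algorithm DSM-RLS orders every DAG in expected polynomial time. They attribute the difference to transitive constraints that the objective does not display.

Their lower bound leaves the extent of this obstruction open. Its proof uses an initialisation of probability $\Theta(1/n^2)$, the trapped solutions have a single back arc, and worsening moves are forbidden. A practitioner might restart, tolerate that arc, or use simulated annealing (Kirkpatrick et al., 1983). We therefore ask: *how good an ordering of a DAG can jump-based search guarantee without learning?*

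We prove that, for annealing with a predetermined cooling schedule, the guarantee is asymptotically that of a random guess. On suitable DAGs, with high probability, almost half of the arcs point backwards in every permutation evaluated during weakly exponentially many iterations (Theorem 3.2). The schedule may be tailored to the graph, and polynomially many restarts do not help. DSM-RLS removes all back arcs of the same graphs in expected polynomial time. Since RLS always reaches the fraction 1/2 in expected polynomial time, no larger gap is possible.

The main difficulty is that one graph must defeat all cooling speeds. Slow cooling might detect the true order while the vertices are still mobile. Rapid cooling might freeze a few vertices in places from which that order spreads. We prevent the first by cancellation in the skew-symmetric adjacency matrix, and the second by attaching vertices that move unusually slowly.

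**Related Work.** The closest result is the double-star bound of Anonymous (2027). We adopt its idea of holding a vertex near one end of the permutation by many pendant neighbours, and its use of repeated fallbacks. Baumann et al. (2025) showed that sifting, a greedy reinsertion heuristic, is efficient on transitive graphs. Zhao & Zhou (2016) studied an annealing variant for FAS empirically.

Lower bounds for annealing and the Metropolis algorithm are known for matchings (Sasaki & Hajek, 1988) and planted cliques (Jerrum, 1992). Chen et al. (2023) proved inapproximability results for independent sets, including on polynomial-time solvable instances and for adaptive temperatures. Like them, we use continuous time. We know of no earlier result of this kind for graph ordering.

Under the Unique Games Conjecture, beating a random ordering is hard on *nearly* acyclic graphs (Guruswami et al., 2011). Our result is unconditional and concerns acyclic graphs, but applies to specific algorithms. DAGs whose order is almost invisible to cuts appear in Alon et al. (2007) and Charikar et al. (2007), and they inspired the core of our instance. We build this core from Bourgain's (1983) small sine sums. Spectral control of high-temperature dynamics is familiar from spin systems (Eldan et al., 2022).

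## 2 PRELIMINARIES

Graphs are simple and unweighted, with $n$ vertices and $m$ arcs. An arc $(u,v)$ is a *back arc* of a permutation $\pi$ if $v$ precedes $u$, and $f(\pi)$ counts the back arcs. A uniformly random permutation has expected value $m/2$. A *jump* moves a uniformly random vertex to a uniformly random other position, preserving the order of the remaining vertices.

A *cooling schedule* is a sequence of inverse temperatures $0\le\beta_1\le\beta_2\le\dots\le\infty$. It may depend on the graph but not on the run. We set $\infty\cdot0=0$.

**Algorithm 1:** Simulated annealing (SA).

```
Draw a uniformly random permutation π
for i = 1, 2, … do
    obtain π′ from π by a jump
    draw E from the exponential distribution with mean 1
    if β_i · (f(π′) − f(π)) ≤ E then π ← π′
```

Thus a worsening by $\Delta f$ is accepted with probability $e^{-\beta_i\Delta f}$. A constant schedule gives the Metropolis algorithm, and $\beta_i\equiv\infty$ gives RLS. *Weakly exponential* means $e^{\Omega(n^c)}$ for a constant $c>0$.

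We use the standard inequalities of Chernoff, Hoeffding, Bernstein and Azuma. We also use Freedman's inequality in continuous time (van de Geer, 1995): a martingale with jumps of size at most 1 and predictable variation at most $V$ deviates from its initial value by $b$ or more with probability at most $2\exp(-b^2/(2V+2b))$.

## 3 ANNEALING FAILS TO BEAT A RANDOM ORDERING

We first record the classical guarantee of local search.

**Proposition 3.1.** *On every directed graph, RLS reaches $f\le m/2$ in $O(n^2m)$ expected iterations.*

*Proof.* Sum, over all vertices, the decrease in $f$ obtained by moving that vertex to the front. Each arc is counted once, at its later endpoint, so the sum is $2f-m$. While $f>m/2$, some jump is therefore improving. It is chosen with probability at least $1/n^2$, and at most $m$ improvements are needed. □

Our main result shows that no cooling schedule improves this guarantee by a constant fraction, even on DAGs.

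**Theorem 3.2.** *Let $c=10^{-6}$. For all $\varepsilon,C>0$ and all sufficiently large $n$, there is a DAG with $n$ vertices and $m=\Theta(n^{3/100})$ arcs with the following property. For every cooling schedule, with probability at least $1-n^{-C}$, every permutation evaluated in the first $\exp(n^c)$ iterations of SA has at least $(1/2-\varepsilon)m$ back arcs.*

**The instance.** Let $g=10^7$ and fix an integer $k\ge 300000(100C+3)$. By Lemma A.1 there is a nonempty finite set $S$ of positive integers such that

$$\sigma:=2\max_\theta\Big|\sum_{s\in S}\sin(s\theta)\Big|\le\frac{\varepsilon|S|}{2g(k+1)}.\tag{1}$$

Let $N=\lfloor n^{1/100}\rfloor$, and let $D$ be the least multiple of $2(k+1)$ with $D\ge g\sigma N$. The graph has three parts.

- **Core.** For $i\in\mathbb Z$ there are two *classes* $A_i$ and $B_i$, each containing $n_i=\max\{0,N-|i|\}$ *hubs*. For each $s\in S$ we add all arcs from $A_i$ to $B_{i+s}$ and from $B_i$ to $A_{i+s}$.
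- **Gadgets.** Each $A$-hub has arcs to $D$ private *guards*. Half of them are *plain* and have no other neighbour. The rest are divided equally into types $j=0,\dots,k$. A guard of type $j$ has $j$ private in-neighbours and $k-j$ private out-neighbours, called its *lower* and *upper anchors*. A guard with its anchors, if any, is a *star*, and a hub with its stars is a *gadget*. Each $B$-hub has the same gadget with all arcs reversed.
- **Padding.** The $O(N^3)$ vertices above are *active*. All other vertices are isolated.

*Proof Sketch (full proof in Appendices A and B).* Guards push $A$-hubs left and $B$-hubs right. Once the two kinds are separated, exactly half of the core arcs point backwards. The guards carry few arcs, so they can prevail only if the forces from the core cancel. This happens as long as all classes on one side are distributed alike. We maintain this *balance* through three phases.

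In the *warm phase*, guards are almost uniformly distributed, so every hub feels an almost linear potential. An imbalance perturbs this potential and may cause further imbalance. We show that the amplification is $O(\sigma N/D)$ for every cooling schedule. By the choice of $D$, it is below 1.

Rapid cooling causes a *quench phase*, in which plain guards vacate the region behind their hub and stop pushing it. Anchored guards move more slowly and keep pushing until all hubs have separated.

In the *cold phase*, the core no longer affects any decision. The gadgets behave almost independently and forget their past, which maintains balance. □

## 4 CONSEQUENCES FOR LINKAGE LEARNING

Theorem 4.3 of Anonymous (2027) states that DSM-RLS topologically orders every DAG with $O(n^4m)$ expected fitness evaluations. We obtain the following separation.

**Corollary 4.1.** *There is a sequence of $n$-vertex DAGs, with $m\to\infty$, on which the following hold.*

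1. *DSM-RLS finds an ordering without back arcs using an expected polynomial number of evaluations.*
2. *Consider polynomially many runs of SA, each with its own cooling schedule and at most $\exp(n^c)$ iterations. With probability $1-n^{-\omega(1)}$, every evaluated permutation has at least $(1/2-o(1))m$ back arcs.*

*Proof.* Apply Theorem 3.2 with $\varepsilon=1/j$ and $C=j$, where $j=j(n)$ tends to infinity sufficiently slowly. Take a union bound over the runs. □

**Limitations.** The instances are worst-case constructions with large constants. Their isolated vertices are used to control the shifts caused by jumps. The exponent $c$ is not optimised and is far below the exponent $1/3$ known for exact optimisation by RLS. The theorem does not cover reheating, temperatures chosen in response to the run, or other mutation operators.

## 5 CONCLUSIONS

For jump-based search on DAGs, hidden transitive structure can cost almost half of all arcs, from a typical start and under every predetermined cooling schedule. The worst-case benefit of linkage learning thus extends from the time needed for exact optimisation to the quality of the orderings found. Whether reheating or crossover can close this gap remains open.

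## REFERENCES

N. Alon, B. Bollobás, A. Gyárfás, J. Lehel, and A. Scott. Maximum directed cuts in acyclic digraphs. *Journal of Graph Theory*, 55, 2007.

Anonymous. Provable speedups from linkage learning in evolutionary graph optimisation. Under review at ICLR, 2027.

J. Baumann, I. Rutter, and D. Sudholt. Analysing the effectiveness of mutation operators for one-sided bipartite crossing minimisation. *GECCO*, 2025.

J. Bourgain. Sur les sommes de sinus. *Publications Mathématiques d'Orsay*, 1983.

M. Charikar, K. Makarychev, and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. *FOCS*, 2007.

Z. Chen, D. Mikulincer, D. Reichman, and A. S. Wein. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554, 2023.

R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182, 2022.

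V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. Beating the random ordering is hard: every ordering CSP is approximation resistant. *SIAM Journal on Computing*, 40, 2011.

M. Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 3, 1992.

S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi. Optimization by simulated annealing. *Science*, 220, 1983.

G. H. Sasaki and B. Hajek. The time complexity of maximum matching by simulated annealing. *Journal of the ACM*, 35, 1988.

S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics*, 23, 1995.

J.-H. Zhao and H.-J. Zhou. Feedback arcs and node hierarchy in directed networks. arXiv:1612.05347, 2016.

## A PROPERTIES OF THE INSTANCE

The first lemma is a weak form of Bourgain's result. We include its short proof.

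**Lemma A.1.** *For every $\eta>0$ there is a nonempty finite set $S$ of positive integers with $\max_\theta|\sum_{s\in S}\sin(s\theta)|\le\eta|S|$.*

*Proof.* For large $q$, include each integer $s\in[q,e^q]$ independently with probability $q/s$. With probability tending to 1, we have $|S|\ge q^2/2$.

The partial sums of $\sum_s\sin(s\theta)/s$ are uniformly bounded. Hence, for each $\theta$, our sine sum has mean $O(q)$ and variance $O(q^2)$. By Bernstein's inequality, it deviates from its mean by more than $q^{7/4}$ with probability $\exp(-\Omega(q^{3/2}))$. Its derivative is bounded by $e^{2q}$. A union bound over a grid of spacing $e^{-2q}$ therefore bounds its maximum by $O(q^{7/4})$ with probability tending to 1. □

From now on, $N$ is large. Implicit constants may depend on $k$ and $S$, but never on the schedule.

**Lemma A.2.** *The graph is a DAG of maximum degree $O(N)$. Its core has $m_0=\Theta(N^3)$ arcs, and $m\le(1+\varepsilon)m_0$.*

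*Proof.* Core arcs increase the class index, and each gadget is a tree meeting the core in one vertex. This gives acyclicity, and the degree bound is immediate. Moreover,
$$m_0=2\sum_{s\in S}\sum_i n_in_{i+s}=(4/3+o(1))|S|N^3.$$
The $2N^2$ gadgets have at most $2N^2(k+1)D$ arcs in total. By (1), this is at most $\varepsilon m_0$. □

An active vertex at position $p$ has *depth* $p/n$ if it belongs to an $A$-gadget, and depth $1-p/n$ otherwise. In these coordinates all gadgets are identical. Their arcs are forward when guards are deeper than their hub, deeper than their lower anchors, and less deep than their upper anchors.

For a *profile* $P:[0,1]\to[0,1]$ and a class $Q$, put
$$\xi_Q(z)=\#\{u\in Q:\operatorname{depth}(u)>z\}-|Q|P(z).$$
A permutation is *$b$-balanced* if, for some profile, $|\xi_Q(z)|\le b$ for all $Q$ and $z$.

For vectors indexed by classes, define
$$(Tv)_{A_i}=\sum_{s\in S}(v_{B_{i+s}}-v_{B_{i-s}}),\qquad (Tv)_{B_i}=\sum_{s\in S}(v_{A_{i-s}}-v_{A_{i+s}}).$$
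Let $R=\max S$, and let $\|v\|$ be the largest Euclidean norm of $v$ on $R$ consecutive $A$-classes or $R$ consecutive $B$-classes. This norm lies between $\max_Q|v_Q|$ and $\sqrt R\max_Q|v_Q|$.

**Lemma A.3.**

1. *For all $v$, we have $\|Tv\|\le2\sigma\|v\|$.*
2. *Moving a hub of class $Q$ from depth $x$ to depth $y+O(1/n)$ changes the number of backward core arcs by $(T\xi(1-y))_Q-(T\xi(1-x))_Q+O(1)$.*
3. *For $b\ge1$, a $b$-balanced permutation has $m_0/2+O(bN^2)$ backward core arcs.*

*Proof.* Each half of $T$ is a convolution with symbol $\pm2\mathrm i\sum_{s\in S}\sin(s\theta)$, so its Euclidean operator norm is $\sigma$. A block of $R$ outputs depends on three blocks of inputs. Since $\sqrt3<2$, statement 1 follows.

The number of backward core arcs at an $A$-hub equals its core in-degree, plus the number of preceding core out-neighbours, minus the number of preceding core in-neighbours. A $B$-hub precedes an $A$-hub of depth $x$ exactly when its own depth exceeds $1-x$. Also, $\sum_s(n_{i+s}-n_{i-s})=O(1)$. The count is thus the core in-degree plus $(T\xi(1-x))_Q+O(1)$. For a $B$-hub, the same formula holds with the out-degree. This gives statement 2.

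For statement 3, sum the formula over all $A$-hubs. Their core in-degrees total $m_0/2$. □

## B FULL PROOF OF THE LOWER BOUND (THEOREM 3.2)

We first pass to continuous time and analyse one hub in an exactly linear potential. We then prove balance in the warm phase (Lemma B.3), the quench phase (Lemma B.5) and the cold phase (Lemma B.7). The parameters are
$$\kappa=N^{-30},\quad \ell=N^{-0.2},\quad\delta=N^{-0.005},\quad \tau=\lceil(k/1000)\ln N\rceil,\quad K=\lceil N^{0.02}\rceil,\quad L=N^5.$$

All statements concern the first $\exp(N^{0.001})$ iterations. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-\Omega(N^{0.002}))$. We may therefore take a union bound over polynomially many such events per iteration, and we do so without further comment.

### B.1 Clocks and keys

Let $n'$ be the number of isolated vertices. Iteration $i$ occupies the time *slot* $((i-1)/n',i/n']$, on which $\beta(t)=\beta_i$. Put $\lambda(t)=D\beta(t)$. Assertions about all current permutations refer to slot boundaries.

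Give each active vertex an independent Poisson clock of rate 1. Each ring carries an independent uniform *target* $y\in[0,1]$ and an exponential *threshold* $E$. The vertex proposes the $\lceil(n-1)y\rceil$-th position it does not occupy, counted by increasing depth, and accepts if $\beta\Delta f\le E$. The proposed depth is within $2/n$ of $y$. At the end of a slot without rings, a uniformly random isolated vertex makes a jump.

Conditioned on no slot containing two rings, this process is exactly SA. Indeed, each vertex is then selected in a slot with probability $(1/n')/(1+(n-n')/n')=1/n$.

A *window* is a time interval of length at most $2L$. Some slot of a window has two rings with probability $O(LN^6/n)<1/2$. Every failure event below is determined by the state at the start of a window and the randomness inside it. Given that state, its probability under SA is therefore at most twice its probability under independent clocks. We calculate with independent clocks and absorb this factor.

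At the start $a$ of a window, give each active vertex a *key* equal to its depth. Whenever the vertex accepts a proposal, its key becomes the target. For $a>0$, probabilities are conditional on the state at time $a$. For $a=0$, we instead generate the initial permutation by sorting independent uniform numbers $U_v$, and use $U_v$ or $1-U_v$ as initial keys.

**Lemma B.1.** *W.o.p., keys and depths differ by at most $\kappa$ throughout a window.*

*Proof.* For the keys at time 0, apply Hoeffding's inequality. Now fix an active vertex $v$ at position $p$, preceded by $q=p-O(N^3)$ isolated vertices. Until $v$ jumps, $q$ changes only when an isolated vertex jumps, and by at most 1. That vertex starts before $v$ with probability $q/n'$ and ends before $v$ with probability $p/n+O(1/n)$.

The drift of $q$ is thus $O(N^3/n)$ per slot and $O(N^8)$ per window. By Azuma's inequality, a further deviation of $\kappa n/3$ has probability $\exp(-\Omega(\kappa^2n/L))$. Take a union bound over starting and ending slots. □

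A gadget or star is *clean* in a window if none of its targets lies within $2\kappa$ of another of its targets or of one of its initial keys. Comparisons within a clean set can be made using keys. Cleanliness fails with probability $O((NL)^2\kappa)=O(N^{-18})$, independently for disjoint sets.

Finally, define
$$t_1=\inf\{t:\lambda(t)\ge N^{0.01}\},\qquad t_3=t_1+\tau,\qquad t_2=\min\{t_3,\ \inf\{t:\beta(t)>N^{-0.7}\}\}.$$
These times are deterministic, possibly infinite, and satisfy $t_1\le t_2\le t_3$. The *warm*, *quench* and *cold phases* are $[0,t_2]$, $(t_2,t_3]$ and $(t_3,\infty)$. Statements about empty phases are void.

### B.2 The reference hub

The *reference hub* $X_t$, for $t\le t_2$, starts uniformly in $[0,1]$. At each ring it moves to $y$ if and only if $\lambda(t)(y-X_{t-})\le E$. Let $P_t(z)=\Pr(X_t>z)$. Let $\omega(s,t,z)$ be the oscillation, that is, supremum minus infimum, of
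$$x\mapsto\Pr(X_t>z\mid X_s=x).$$
Put
$$r=r(t)=\max\big\{1,\ \sup\{q\le t:\lambda\ge q\text{ on }(t-q,t)\}\big\}.$$

The next lemma says that a hub can have a long memory only when it is very likely to be near its own end.

**Lemma B.2.** *For $t\le t_2$, we have $r\le N^{0.01}$ and the following bounds.*

1. *$P_t(1/4)\le55e^{-r/128}$.*
2. *The integral $\int_0^t\omega(s,t,z)\,ds$ is at most $3r$ for all $z$, and at most $13000$ for $z\ge1/4$.*
3. *If $t\ge K$, then $\omega(t-K,t,z)\le\exp(-N^{0.01}/2)$. For all $t\le t_2$ and every interval $I$, we have $\Pr(X_t\in I)\le(K+1)|I|+\exp(-N^{0.01}/2)$.*

*Proof.* If $N^{0.01}<q\le t$, then $(t-q,t)$ contains times before $t_1$, at which $\lambda<q$. Thus $r\le N^{0.01}$.

Call a ring *universal* if $E\ge\lambda y$. Such a ring is accepted from every state. Universal rings occur at rate $\int_0^1e^{-\lambda y}dy\ge1/(1+\lambda)$. By monotonicity and the definition of $r$, we have $\lambda\le r$ before time $t-r$. Coupling two copies through the same rings gives
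$$\omega(s,t,z)\le e^{-(t-r-s)/(2r)}\,\omega(t-r,t,z)\qquad(s\le t-r).\tag{2}$$
Integration gives the bound $3r$.

Next, if $\lambda\ge q$ on $(t-q,t)$, we claim that for every $x$,
$$\Pr(X_t>1/4\mid X_{t-q}=x)\le55e^{-q/128}.\tag{3}$$
For $q\le512$ the right side exceeds 1. Otherwise put $\theta=q/16\ge32$ and $F(x)=e^{\theta x}$. The generator $\mathcal L$ of the reference hub satisfies
$$\frac{\mathcal LF(x)}{F(x)}\le\frac1\theta-x+\frac1{\lambda-\theta}\le\frac1{16}-x.$$
Distinguishing $x\ge1/8$ from $x<1/8$ gives $\mathcal LF\le-F/16+e^{\theta/8}/8$. Hence $\mathbb EF(X_t)\le e^{\theta-q/16}+2e^{\theta/8}\le3e^{\theta/8}$, and Markov's inequality proves (3).

Statement 1 follows with $q=r$; it is trivial if $r=1$. For $z\ge1/4$, equations (2) and (3) bound the integral by $55(128+2re^{-r/128})\le13000$.

Finally, at least $K-\tau$ time units of $(t-K,t)$ precede $t_1$. Except with probability $\exp(-N^{0.01}/2)$, they contain a universal ring. In that case all coupled copies agree, and $X_t$ is one of the targets from this interval. For $t<K$, it is either a target or the uniform initial value. This proves statement 3. □

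### B.3 The warm phase

**Lemma B.3.** *W.o.p., for every $t\le t_2$ the permutation is $O(N^{0.61})$-balanced with profile $P_t$. In this phase, a hub proposal from depth $x$ to target $y$ has*
$$\Delta f=D(y-x)+O(N^{0.61}).\tag{4}$$

*Proof.* Fix $t$ and consider the window starting at $a=\max\{0,t-K\}$. We first establish three estimates that hold w.o.p. Concentration bounds are applied at levels $z$ that are multiples of $1/n$. Monotonicity and Lemma B.2(3) then handle intermediate levels and shifts by $\kappa$.

*Guards.* A guard has degree at most $k+1$, so it accepts whenever $E\ge(k+1)N^{-0.7}$. Except on an event of probability $O(N^{-0.7})$ determined by its own clock, its key is therefore its last target, or its initial uniform key if $a=0$ and it has not rung. These values are independent and uniform. By Hoeffding's inequality and Lemma B.1,
$$\text{each hub has }Dz+O(N^{0.55})\text{ guards of depth at most }z.\tag{5}$$

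*Reference copies.* For each hub $u$, start a reference hub $X^u$ at its key at time $a$, driven by its rings. Call a ring *marginal* if $|\lambda(y-X^u)-E|\le N^{-0.08}$. A hub has a marginal ring with probability at most $2KN^{-0.08}$. By independence and Lemma B.2(3), each class $Q$ has $O(N^{0.94})$ such hubs, and
$$\#\{u\in Q:X_t^u>z\}=|Q|P_t(z)+O(N^{0.55}).\tag{6}$$

*Accumulated error.* For a hub at time $s$, consider the probability over a fresh pair $(y,E)$ that SA decides differently from the reference rule applied to the hub's depth. Let $\rho_Q(s)$ be the sum of these probabilities over $Q$. We claim that
$$\big|\#\{u\in Q:\operatorname{key}_u(t)>z\}-|Q|P_t(z)\big|\le\int_a^t\rho_Q(s)\,\omega(s,t,z)\,ds+O(N^{0.55}).\tag{7}$$

Put $h_s(x)=\Pr(X_t>z\mid X_s=x)$ and $H_s=\sum_{u\in Q}h_s(\operatorname{key}_u(s))$. Then $H_t$ is the count in (7). Also $H_a=|Q|P_t(z)+O(N^{0.55})$, by Lemma B.2(3) if $a>0$ and by Hoeffding's inequality if $a=0$.

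Under the reference rule, $H_s$ would be a martingale. A different decision changes an increment by at most $\omega(s,t,z)$. The absolute drift of $H_s$ is therefore at most $\rho_Q(s)\omega(s,t,z)+O(N\lambda\kappa)$, where the last term accounts for the difference between keys and depths. The martingale part has jumps of size at most 1 and predictable variation at most $NK$. Freedman's inequality proves (7).

*Induction.* The remaining argument is deterministic. We show by induction over slot boundaries $t$ that
$$\|\xi(z)\|\le7rN^{0.6}\ \text{ for all }z,\qquad \|\xi(z)\|\le39000N^{0.6}\ \text{ for }z\ge1/2,\tag{8}$$
and that the permutation at $t$ has $\|\rho\|\le N^{0.6}$ at the temperature of either adjacent warm slot.

Inside a slot, the permutation equals its value at one of the two boundaries. The induction hypothesis therefore gives $\|\rho(s)\|\le N^{0.6}$ except in the last slot, which contributes only $O(N/n)$ to (7). By Lemma B.1, the count by depths at level $z$ lies between the counts by keys at two grid levels within $2\kappa$ of $z$. Apply (7) at both levels and take norms. Lemma B.2 gives (8).

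Together with (5) and Lemma A.3, this yields (4), and so
$$\beta\Delta f=\lambda(y-x)+O(N^{-0.09}).$$
The same holds at all earlier boundaries. Hence every hub without a marginal ring has key $X_t^u$.

It remains to bound $\rho$. Put $w_Q(x)=|(T\xi(1-x))_Q|$. The error $\eta=\beta\Delta f-\lambda(y-x)$ satisfies
$$|\eta|\le\beta\big(w_Q(x)+w_Q(y)+O(N^{0.55})\big)\le1.$$
The two decisions differ only if $E$ lies between $\lambda(y-x)$ and $\lambda(y-x)+\eta$. This has probability at most $|\eta|e^{1-\lambda|y-x|}$. Integrating over $y$ and using $\beta=\lambda/D$ gives
$$\rho_Q\le\frac eD\sum_{u\in Q}\varphi_Q(\operatorname{depth}(u))+O(N^{0.55}),$$
where
$$\varphi_Q(x)=2w_Q(x)+\int_0^1\lambda e^{-\lambda|y-x|}w_Q(y)\,dy.$$

The function $\varphi_Q$ is bounded by $O(N^{0.61})$. Its total variation is $O(N)$, since each component of $\xi$ is a difference of monotone functions bounded by $N$.

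For the $O(N^{0.94})$ hubs with a marginal ring, replace the depth by $X_t^u$. This changes the sum by $O(N^{1.55})$. By (6), the resulting points have a counting function within $O(N^{0.55})$ of $|Q|P_t$. Integration by parts shows that their sum is $|Q|\,\mathbb E\varphi_Q(X_t)+O(N^{1.55})$. Thus
$$\rho_Q\le\frac{eN}D\int w_Q\,d\nu+O(N^{0.55}),$$
where $\nu$ is twice the law of $X_t$ plus the measure on $[0,1]$ with density $\mathbb E\lambda e^{-\lambda|y-X_t|}$.

The measure $\nu$ does not depend on $Q$, and its total mass is at most 4. Moreover,
$$\nu((1/2,1])\le4P_t(1/4)+e^{-\lambda/4}\le221e^{-r/128}.$$
Here we used $\lambda\ge r$ if $r>1$; for $r=1$ the final bound exceeds 5 and is trivial. Now take norms and apply Lemma A.3(1). Use the second bound of (8) for $x\le1/2$ and the first for $x>1/2$. This gives
$$\|\rho\|\le\frac{2e\sigma N}{D}\big(156000+1547\,re^{-r/128}\big)N^{0.6}+O(N^{0.55}).$$
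Since $re^{-r/128}\le48$ and $D\ge10^7\sigma N$, the right side is at most $N^{0.6}$. This closes the induction. □

### B.4 The quench phase

**Lemma B.4.** *W.o.p., at every time $t\in[t_2,t_3]$, each hub has at least $N^{0.79}$ guards in every depth interval of length $\ell$.*

*Proof.* Divide each interval $[j/(k+1),(j+1)/(k+1)]$ into pieces with lengths between $\ell/8$ and $\ell/4$. Every interval of length $\ell$ contains a piece together with its $\kappa$-neighbourhood. Fix a piece $I$ and a guard $v$ of the corresponding type $j$. We define an event, determined by the star of $v$ alone, that forces the key of $v$ to lie in $I$ at time $t$.

Let $\gamma=\ln(k(k+1))$ and $s=\min\{t,\inf\{t':\beta(t')\ge\gamma\}\}$. Then $t-s\le\tau$. Use the window starting at $\max\{0,s-1\}$.

If $s\ge1$, require every vertex of the star to ring exactly once in $(s-1,s]$, with threshold at least $(k+1)\gamma$. All these proposals are accepted. If $s<1$, require that none of them rings before $s$. Either event has probability $\Omega(1)$ and leaves independent uniform keys.

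Require further that $v$ has a key $x\in I$, with its lower anchors below $x$ and its upper anchors above $x$. Since $x^j(1-x)^{k-j}\ge(k+1)^{-k}$ on $I$, the probability so far is $\Omega(\ell)$.

During $(s,t]$, require all thresholds of the star to be below $\gamma$. This has probability at least $e^{-\tau/k}$. Given this, consider an auxiliary process in which $v$ stays at $x$ and each anchor accepts exactly the targets on its own side. At each time, the anchors are independent and uniform on their sides.

Call a target *dangerous* if fewer than two anchors lie between it and $x$. The set of dangerous targets has expected length at most
$$\frac{2x}{j+1}+\frac{2(1-x)}{k-j+1}\le\frac4{k+1}.$$
By Jensen's inequality, $v$ proposes no dangerous target with probability at least $e^{-4\tau/k}$.

If all these requirements hold and the star is clean, the real star follows the auxiliary process. An anchor proposal on its own side is neutral, and one on the wrong side costs 1. Every proposal of $v$ costs at least $2-1=1$, wherever its hub is. Since $E<\gamma\le\beta$, these worsening proposals are rejected.

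The whole event has probability $\Omega(\ell e^{-5\tau/k})-O(N^{-18})=\Omega(N^{-0.205})$, independently for the $\Theta(N)$ guards of type $j$. A Chernoff bound completes the proof. □

**Lemma B.5.** *W.o.p., all permutations of the quench phase are $O(N^{0.63})$-balanced. In this phase, a hub proposal from depth $x$ with $|y-x|\ge2\ell$ is accepted if and only if $y<x$.*

*Proof.* We prove both statements by induction over slots. Given balance, such a proposal changes the core contribution by $O(N^{0.63})$. By Lemma B.4, it changes the guard contribution by at least $N^{0.79}$, with the sign of $y-x$. W.o.p. all thresholds in the run are at most $N^{0.002}$. Since $\beta>N^{-0.7}$, the decision is as stated.

For balance, use the window starting at $t_2$ and condition on its initial keys. Let $\mu_u(t)$ be the minimum of the initial key of hub $u$ and its targets up to time $t$. By Lemma B.3 and Hoeffding's inequality, w.o.p.
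$$\#\{u\in Q:\mu_u(t)>z\}=|Q|P_{t_2}(z)e^{-z(t-t_2)}+O(N^{0.61}).$$

The key of $u$ is at least $\mu_u(t)$. Suppose that $\mu_u(t)\le z<\operatorname{key}_u(t)$. Then $u$ has accepted an upward move across $z$ or rejected a downward move across $z$. By the decision rule just proved, at least two points among its initial key and its targets lie in $[z-3\ell,z+3\ell]$.

By Lemmas B.2(3) and B.3, only $O(NK\ell)=O(N^{0.82})$ hubs of $Q$ start in this interval. The expected number with two points in it during the phase is therefore
$$O(N^{0.82}\tau\ell+N\tau^2\ell^2)=o(N^{0.63}).$$
These events are independent, so w.o.p. at most $N^{0.63}$ occur. Lemmas B.1 and B.2(3) convert keys to depths. We obtain balance with profile $P_{t_2}(z)e^{-z(t-t_2)}$, with a constant that does not grow during the induction. □

### B.5 The cold phase

**Lemma B.6.** *Except with probability $O(N^{2-k/300000})$, the following holds for every $t\ge t_3$. If all permutations before $t$ are $N^{0.95}$-balanced, then all hubs have depth at most $1/5$ throughout $[t_3,t]$, and every decision in $(t_3,t]$ would be the same without the core arcs.*

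*Proof.* A hub has a *reset* at time $s=t_1+2i$, where $i\ge1$ is an integer, if it rings exactly once in $(s-2,s-1]$, with target at most $1/20$, and does not ring in $(s-1,s]$. Resets are independent and have probability $e^{-2}/20>1/150$. All hubs therefore have a reset by time $t_3$, except with probability
$$2N^2e^{-\lfloor\tau/2\rfloor/150}=O(N^{2-k/300000}).$$

Chernoff bounds give two further properties w.o.p.

- **(a)** In every time interval of length $N^{0.003}$ after $t_1$, each hub has a reset and at most $2N^{0.003}$ rings.
- **(b)** For every hub, time $s\ge1$ and interval $I\subseteq[0,1]$ of length $\delta/2$, there are $\Omega(N\delta)$ plain guards of that hub that ring exactly once in $(s-1,s]$, with target in $I$.

Let $M_u(s)$ be the maximum depth of hub $u$ during $[s-1,s]$. We show by induction over slots that $M_u\le1/5$ from the first reset of $u$ onwards.

Suppose $M_u(s)\le1/5$, and apply (b) to $[M_u(s)+\delta/4,M_u(s)+3\delta/4]$. Those guard proposals were accepted, because they placed the guard deeper than its hub. A subsequent proposal of $u$ in the next slot with $y\ge M_u(s)+\delta$ therefore has
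$$\Delta f\ge\Omega(N^{0.995})-O(N^{0.95}).$$
After $t_1$, this gives $\beta\Delta f=\Omega(N^{0.005})$, which exceeds every threshold. The proposal is rejected, with or without the core arcs.

Now consider the ring of a reset. If the hub has depth above $1/10$, the proposal is accepted. In the warm phase this follows from (4), and in the quench phase from Lemma B.5. In the cold phase all hubs have depth at most $1/5$ by induction, so no core arc changes direction and no guard arc becomes backward. Hence $M_u\le1/10+2\kappa$ at every reset.

Each later ring raises this bound by at most $\delta+\kappa$. By (a), the total increase before the next reset is $O(N^{-0.002})$. This closes the induction.

In the cold phase, hub proposals with $y\le1/2$ thus affect no core arc. Those with $y>1/2$ are rejected with or without the core. No other vertex is incident to a core arc. □

**Lemma B.7.** *Except with probability $O(N^{2-k/300000})$, every permutation of the cold phase is $N^{0.95}$-balanced.*

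*Proof.* Fix $t>t_3$. Use the window $[a,t]$, where $a=\max\{0,t_2-K\}$ if $t\le t_3+L$, and $a=t-L$ otherwise.

For each gadget, run a *free copy* on keys, with the same initial keys and rings. Guards and anchors use the SA rule for the arcs of the gadget. The hub uses the reference rule in the warm phase, accepts exactly the downward proposals in the quench phase, and uses the SA rule for the gadget's arcs in the cold phase. The free copies are independent.

Call a gadget *exceptional* if it is not clean, if its hub has a marginal ring in the warm phase, or if its hub has a target within $3\ell$ of its free key in the quench phase. These events are independent and have probability $O(N^{-0.06})$. W.o.p., each class has $O(N^{0.94})$ exceptional gadgets. If balance holds before $t$, Lemmas B.3, B.5 and B.6 show that every other gadget has the same keys as its free copy up to time $t$.

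Let $P(z)$ be the probability that the hub of a free copy has key above $z$ at time $t$, when the copy starts from independent uniform keys. We claim that every free copy has this law up to an error of $O(1/N)$. For $a=0$ this is immediate. For $a>0$, it suffices to show that two copies with arbitrary initial keys and the same rings coalesce with probability $1-O(1/N)$.

*Case 1: $t\le t_3+L$.* W.o.p., the first half of $[a,t_2]$ contains a universal ring of the hub. The two hubs then agree until $t_3$, since their rules ignore the other vertices. In the second half, w.o.p. every star has a unit interval in which each of its vertices rings once with threshold at least 1. Both copies accept these proposals. Thus the copies agree entirely by time $t_2$.

*Case 2: $t>t_3+L$.* Put $J=\lceil N^{0.001}\rceil$ and divide the window into blocks of length $J+3$. In each block, the following has probability $\Omega(N^{-4})$:

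- the hub rings exactly once in the first unit and once in the last, both times with target at most $N^{-2}$;
- it does not ring in the second unit;
- its rings in the remaining $J$ units have targets at least $2\delta$ and thresholds at most $N^{0.002}$.

Call a unit interval *synchronising* for a star if its rings are exactly as follows. First each lower anchor proposes a target below $1/4$ and each upper anchor a target above $3/4$. Then the guard proposes a target in $(1/3,2/3)$. Finally each anchor proposes again in its previous range. This has probability $\Omega(1)$.

Independently of the hub's clock, three events hold with probability $1-o(1)$: no guard or anchor has a target at most $N^{-2}$ in the block; property (b) holds throughout the $J$ units for $I=[\delta,3\delta/2]$; and every star has a synchronising interval among these units.

Assume all these events. After its first ring, the hub has key at most $N^{-2}$ in both copies, since downward moves never worsen a gadget. By (b), its proposals during the $J$ units are rejected, as in Lemma B.6.

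In a synchronising interval, the first round leaves every anchor in its prescribed range, because an anchor outside that range accepts. The guard's proposal then makes all its arcs forward and is accepted. So is the second round. From then on, the star has the same keys in both copies, all above $N^{-2}$. The last hub proposal crosses no guard and is accepted by both copies, which now agree.

There are $\Omega(L/J)$ independent blocks, so coalescence fails with probability $\exp(-\Omega(N/J))$. This proves the claim.

By Hoeffding's inequality, w.o.p. each class $Q$ has $|Q|P(z)+O(N^{0.55})$ free hub keys above $z$. The law defining $P$ gives an interval $I$ probability at most $(2L+1)|I|$, since the key is an initial uniform value or a target. Lemma B.1 therefore converts keys to depths at negligible cost. Including the exceptional gadgets, the permutation at $t$ is $O(N^{0.94})$-balanced, and hence $N^{0.95}$-balanced. Induction over $t$ completes the proof. □

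*Proof of Theorem 3.2.* By Lemmas B.3, B.5 and B.7, all current permutations in the first $\exp(N^{0.001})\ge\exp(n^c)$ iterations are $N^{0.95}$-balanced. By the choice of $k$, the failure probability is $O(N^{-100C-1})\le n^{-C}$. All estimates are uniform over cooling schedules.

By Lemma A.3(3), each of these permutations has at least $m_0/2-O(N^{2.95})$ back arcs. An offspring differs from its parent in value by at most the maximum degree $O(N)$. By Lemma A.2, every evaluated permutation therefore has at least
$$\frac{m}{2(1+\varepsilon)}-O(N^{2.95})\ge\Big(\frac12-\varepsilon\Big)m$$
back arcs. □
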